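# The Sensing–Computation Tradeoff of Over-the-Air Federated Edge Learning in Randomly Oriented Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far on-device computation can compensate for imperfect sensing in over-the-air federated edge learning (Air-FEEL). Samples in $\mathbb R^d$ are observed in white noise of power $\delta_s^2/P$ and Gaussian clutter of power $\delta_c^2$. The clutter is spread evenly over a uniformly random $p$-dimensional subspace known to the device. The loss is smooth and possibly non-convex, its mixed Hessian has Frobenius norm at most $A$, and it is accessed through $Q$ gradient evaluations in total. For $p\ge\ln d$ and at most $\min\{Q,2^p\}$ samples, the minimax floor of the squared gradient norm is
$$A^2\Big[\frac{\delta_s^2}{P}+\delta_c^2\Big(\frac pd+Q^{-2/p}\Big)\Big],$$
up to absolute constants and the trivial bound given by initialization. Computation can therefore reduce the effective clutter power by a factor of order $d/p$ and no more, at a cost exponential in $p$. The scheme decodes the gradient of each clean sample without reconstructing the sample, and it uses ordinary over-the-air aggregation. The converse allows arbitrary cooperation and sample reuse. For general clutter spectra whose logarithmically many largest eigenvalues are comparable, we determine the floor within a factor $O(\ln^2d)$, given at least $d$ evaluations per sample.

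## I. Introduction

Integrated sensing, communication, and computation (ISCC) treats data acquisition as a part of training. Its premise is that a joint design can use one resource to make up for a shortage of another. Wen *et al.* [1] developed this view for Air-FEEL. Their devices sense a target, suppress clutter with a subspace filter, compute one gradient per sample, and aggregate by over-the-air computation (AirComp). Residual clutter is the hardest impairment in their model, because higher sensing power does not reduce it. This raises two questions. How much learning accuracy does clutter destroy? How much of it can computation recover? We answer both for clutter of random, known orientation.

### A. Related Works

Resource allocation for FEEL with sensed data was studied in [2]. Sensing distortion entered the convergence analysis in [1], through a Frobenius bound on the mixed Hessian and a first-order Taylor approximation. That approximation makes the noisy gradient unbiased, so the resulting bound tends to zero with the number of rounds. The discarded remainder matters. For the scalar loss $w^2/2-w\cos x$ with $x=0$ and Gaussian distortion of variance $\delta^2$, the mean noisy gradient is $w-e^{-\delta^2/2}$, whereas the true gradient is $w-1$.

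Karbalayghareh *et al.* [3] refined the analysis using the alignment between the noise covariance and the loss; see also [4]. First-order unbiasedness remains an assumption in [3], and the necessary conditions there concern one convergence bound rather than all algorithms.

In statistics, Gaussian deconvolution in Wasserstein distance has logarithmic rates in fixed dimension [5]. Quantitative Cramér–Wold theorems treat recovery from one-dimensional projections [6], [7]. In optimization with biased oracles, the cost of reducing the bias is part of the model [8], [9]. To our knowledge, none of these works yields the factor $p/d$ or its computational price.

Our proofs use several known ideas. Lipschitz functions are nearly constant on random low-dimensional spheres, by Milman's form of Dvoretzky's theorem [10], and we use Schechtman's proof of this fact [11]. Selecting a candidate that shares a regularity property with the truth is familiar from robust statistics [12]. The converse uses soft covering [13] and hidden-bump constructions [14]. The new step is an equilateral-triangle argument that turns Dvoretzky's theorem into a decoder.

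### B. Contributions

- **Gradient Decoding:** In randomly oriented rank-$p$ clutter with $p\ge\ln d$, one observation determines the clean gradient with mean squared error $O(A^2\delta_c^2p/d)$, apart from sensing noise. No model of the data is needed.
- **A Converse for All Learners:** With at most $2^p$ samples, this error cannot be reduced in order by pooling samples, even if the loss is fully known. With only $Q$ gradient evaluations, a further error of order $A^2\delta_c^2Q^{-2/p}$ is unavoidable.
- **The Optimal Tradeoff:** The bounds match up to absolute constants for rank-$p$ clutter (Theorem 2). They match up to $O(\ln^2 d)$ for the general spectra of Theorem 3. For clutter with bounded entries, a random phase code can replace the random orientation in the decoding result (Proposition 1).

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

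## II. System Model

### A. Air-FEEL System and Basic Assumptions

A server and $K$ devices seek a stationary point of $F(w)=\mathbb E_{x\sim\mathcal P}\,\mathcal F(w;x)$, where $w\in\mathbb R^N$, $x\in\mathbb R^d$ and $d\ge3$. Write $g_w(x)=\nabla_w\mathcal F(w;x)$. A *task* is a pair $(\mathcal F,\mathcal P)$ satisfying the following versions of the assumptions in [1].

**Assumption 1 (Bounded Mixed Hessian).** Each $g_w$ is continuously differentiable, and $\|\nabla_xg_w(x)\|_F\le A$ for all $w,x$.

**Assumption 2 (Clean Gradients).** For all $w$, $\mathbb E\,g_w(x)=\nabla F(w)$ and $\mathbb E\|g_w(x)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness and Bounded Gap).** $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

Training starts at $w^{(0)}=0$ and lasts $T$ rounds. In each round the devices together sense $b$ samples, so $n=bT$ samples are used in total. They form one gradient estimate $\hat g_i$ per sample. AirComp with channel alignment gives the update
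$$w^{(t+1)}=w^{(t)}-\alpha\Big(\frac1b\sum_{i=1}^b\hat g_i+\frac{z_u}{\sqrt\eta}\Big).\tag{1}$$
Here $\eta$ is the receive power, and $z_u$ is independent zero-mean noise with $\mathbb E\|z_u\|^2=\delta_u^2$.

### B. Sensing Model

A clean sample $x\sim\mathcal P$ is observed at sensing power $P$ as
$$y=x+Oz_c+z_s/\sqrt P,\qquad z_c\sim\mathcal N(0,\Lambda_c),\quad z_s\sim\mathcal N(0,\delta_s^2I/d).$$
The known matrix $\Lambda_c$ is diagonal, with non-increasing entries and trace $\delta_c^2$. We speak of *rank-$p$ clutter* when its first $p$ entries equal $\delta_c^2/p$.

The orientation $O$ is a uniformly distributed orthogonal matrix known to the device. This assumption is our addition to the clutter model of [1]. Orientations are independent across rounds and may be shared within a round. The variables $x,z_c,z_s$ are independent of each other, across samples, and of the orientations.

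By rotation invariance of $z_s$, we may also write
$$y=x+Ov,\qquad v\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d)),\qquad \lambda_i=(\Lambda_c)_{ii}+\frac{\delta_s^2}{dP},\tag{2}$$
with $v$ independent of $O$. Put $s_m^2=(\lambda_1\cdots\lambda_m)^{1/m}$.

### C. Computation Model and Performance Metric

One unit of computation is one evaluation of $g_w(z)$ at any chosen pair $(w,z)$. The scheme of [1] uses $n$ units.

A *learner* is any randomized procedure that sees all $n$ pairs $(y,O)$, makes at most $Q$ adaptive evaluations, and outputs $\hat w$. It knows the system parameters but has no other access to the task. Its memory, communication and other arithmetic are unrestricted. Define
$$\mathcal R(n,Q)=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \mathbb E\|\nabla F(\hat w)\|^2 .$$
The output $\hat w=0$ gives $\mathcal R\le2L\Delta$. A learner can simulate channel noise and lower sensing powers. Lower bounds on $\mathcal R$ therefore cover all Air-FEEL protocols with peak sensing power $P$.

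## III. Gradient Decoding and Convergence Analysis

Fix $w$ and $x$, and write $g=g_w$. Assumption 1 implies that $g$ is $A$-Lipschitz. The Gaussian width of a bounded set is $\omega(\mathcal K)=\mathbb E\sup_{a\in\mathcal K}\langle\xi,a\rangle$, where $\xi\sim\mathcal N(0,I)$.

### A. Radial Symmetry Around the Clean Sample

Along the clutter directions, $g$ is nearly a function of the distance to $x$.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with $0\in\mathcal K$ and $\rho_{\mathcal K}=\max_{a\in\mathcal K}\|a\|$. Then*
$$D(\mathcal K)=\sup\{\|g(x+Oa)-g(x+Oa')\|:\ a,a'\in\mathcal K,\ \|a\|=\|a'\|\}$$
*satisfies $\mathbb E D(\mathcal K)^2\le CA^2\big(\omega(\mathcal K)^2+\rho_{\mathcal K}^2\ln d\big)/d$.*

*Proof:* See Appendix A. ∎

This property need not identify $x$, because many points may have it. However, any two such points have nearly the same gradient. To see why, complete them to an equilateral triangle. Each of the two points is equidistant from the other two vertices, so $g$ is nearly equal at all three.

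### B. The Gradient Decoder

Let $\mathcal V=-\mathcal V$ be a compact convex set of likely distortions, and let $\rho=\max_{a\in\mathcal V}\|a\|$. Let $\mathbb D$ be the unit disk in the plane of the first two coordinates, and put $\mathcal S=\mathcal V+2\rho\mathbb D$.

Fix a finite set $\mathcal U\subset\mathcal S$ and a map $\pi:\mathcal S\to\mathcal U$ with $\|\pi(a)-a\|\le r$. The *candidates* are the Euclidean projections of the points of $\mathcal U$ onto $\mathcal V$. Since projection is non-expansive, every point of $\mathcal V$ is within $r$ of a candidate.

> **Algorithm 1: Gradient Decoding**
>
> **Input:** $y$ and $O$.
>
> 1. Evaluate $G(u)=g(y-Ou)$ for all $u\in\mathcal U$.
> 2. For each candidate $a$, compute
> $$J(a)=\max\big\{\|G(u)-G(u')\|:\ u,u'\in\mathcal U,\ \big|\|u-a\|-\|u'-a\|\big|\le2r\big\}.$$
> 3. Choose a candidate $\hat a$ minimizing $J$.
>
> **Output:** $\hat g=G(\pi(\hat a))$.

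The algorithm uses $|\mathcal U|$ evaluations and $O(|\mathcal U|^3)$ vector comparisons.

**Lemma 2 (Decoding Error).** *Let $y=x+Ov$, where $v$ may depend on $O$ and $\Pr(v\notin\mathcal V)\le d^{-2}$. Then*
$$\mathbb E\|\hat g-g(x)\|^2\le CA^2\Big[\frac{\omega(\mathcal V)^2+\rho^2\ln d+(\mathbb E\|v\|^4)^{1/2}}{d}+r^2\Big].\tag{3}$$

*Proof:* Put $D=D(2\mathcal S)$. Suppose first that $v\in\mathcal V$, and take a candidate $a_0$ within $r$ of $v$. For $u\in\mathcal U$ we have $G(u)=g(x+O(v-u))$ and $v-u\in2\mathcal S$.

If a pair $(u,u')$ occurs in $J(a_0)$, the lengths of $v-u$ and $v-u'$ differ by at most $4r$. Shrinking the longer vector to the length of the shorter keeps it in $2\mathcal S$ and changes $g$ by at most $4Ar$. Hence
$$J(\hat a)\le J(a_0)\le D+4Ar .$$

Choose a unit vector $e\in\mathbb D$ orthogonal to $\hat a-a_0$, and set
$$a_1=\tfrac12(a_0+\hat a)+\tfrac{\sqrt3}2\|\hat a-a_0\|\,e\in\mathcal S .$$
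The points $a_0,\hat a,a_1$ form an equilateral triangle. Thus the pair $(\pi(\hat a),\pi(a_1))$ occurs in $J(a_0)$, and the pair $(\pi(a_1),\pi(a_0))$ occurs in $J(\hat a)$. Since $\|\pi(a_0)-v\|\le2r$,
$$\|\hat g-g(x)\|\le J(a_0)+J(\hat a)+2Ar\le2D+10Ar .$$
Now apply Lemma 1, using $\omega(2\mathcal S)\le2\omega(\mathcal V)+6\rho$ and $\rho_{2\mathcal S}\le6\rho$.

If $v\notin\mathcal V$, the error is at most $A(\|v\|+3\rho)$. By the Cauchy–Schwarz inequality, this event contributes at most $2A^2[(\mathbb E\|v\|^4)^{1/2}/d+9\rho^2/d^2]$. ∎

**Remark 1 (Role of the Frobenius Norm).** An operator-norm bound would not suffice in Lemma 2. It would admit $g(x)=Ax$, for which decoding the gradient means reconstructing the sample. The Frobenius bound chosen in [1] makes the first problem easier than the second.

### C. Convergence Analysis

Denote the usual convergence rate with clean data by
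$$\mathcal E_0=\frac{L\Delta}T+\sqrt{\frac{L\Delta V}{T}},\qquad V=\frac{\sigma^2}b+\frac{\delta_u^2}\eta .$$
The next lemma is the standard analysis of gradient descent with bias [15].

**Lemma 3.** *Suppose that $\mathbb E[\|\hat g_i-g_{w^{(t)}}(x_i)\|^2\mid w^{(t)}]\le\beta^2$ for all samples. Run (1) with $\alpha=\min\{1/(6L),\sqrt{\Delta/(LVT)}\}$, and draw $\hat w$ uniformly from $w^{(0)},\dots,w^{(T-1)}$. Then $\mathbb E\|\nabla F(\hat w)\|^2\le24\mathcal E_0+3\beta^2$.*

*Proof:* Condition on $w=w^{(t)}$. The update direction is $\nabla F(w)$, plus a zero-mean term with second moment at most $V$, plus a term with second moment at most $\beta^2$. Smoothness and Young's inequality give
$$\mathbb EF(w^{(t+1)})\le F(w)-\frac\alpha2\|\nabla F(w)\|^2+\frac\alpha2\beta^2+\frac{3L\alpha^2}2\big(\|\nabla F(w)\|^2+V+\beta^2\big).$$
Use $3L\alpha/2\le1/4$ and sum over $t$ to obtain $\mathbb E\|\nabla F(\hat w)\|^2\le4\Delta/(\alpha T)+3\beta^2+6L\alpha V$. Substituting $\alpha$ proves the claim. ∎

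## IV. Limits of Arbitrary Learners

Algorithm 1 treats each sample separately and searches exhaustively. We now bound what any other design can achieve.

Fix $1\le m\le d$ with $s_m>0$. Given $O$, let $\gamma_O$ be the law of $O(v_1,\dots,v_m,0,\dots,0)^\top$. It is supported on an $m$-dimensional subspace, where its density is at most $(2\pi s_m^2)^{-m/2}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Therefore every ball $B'$ of radius $\ell$ satisfies
$$\gamma_O(B')\le\Big(\frac{e\,\ell^2}{m s_m^2}\Big)^{m/2}.\tag{4}$$

**Lemma 4 (Separated but Indistinguishable Distributions).** *There are compactly supported distributions $\mathcal P_0,\mathcal P_1$ whose supports are at distance at least $\varepsilon=10^{-5}ms_m/\sqrt d$, and for which*
$$\mathbb E_O\,\mathrm{TV}(\mathcal P_0*\gamma_O,\ \mathcal P_1*\gamma_O)\le2^{-m}/4 .$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Converse).** *For every $m\le d$ with $n\le2^m$, every $Q\ge1$ and every $\sigma\ge0$,*
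$$\mathcal R(n,Q)\ge c\min\Big\{L\Delta,\ A^2ms_m^2\Big(\frac md+Q^{-2/m}\Big)\Big\}.$$
*Without the term $Q^{-2/m}$, the bound holds even if the learner knows $\mathcal F$.*

*Proof:* It suffices to treat the two terms separately. Both constructions use the loss
$$\mathcal F(w;x)=\tfrac L2\|w\|^2-Aw_1\varphi(x),\tag{5}$$
where $\varphi\in C^1$ and $\|\nabla\varphi\|\le1$. If $\varphi$ equals a constant $h$ on the support of $\mathcal P$ and $|h|\le\sqrt{L\Delta}/A$, then Assumptions 1–3 hold with zero variance. In that case $\nabla F(w)=Lw-Ahe_1$.

For the first term, take $\mathcal P_0,\mathcal P_1$ from Lemma 4 and let $h=\min\{\varepsilon/2,\sqrt{L\Delta}/A\}$. Clip the function $3\varepsilon/4-\operatorname{dist}(x,\operatorname{supp}\mathcal P_1)$ to $[0,h]$, and mollify it at radius $\varepsilon/4$. The resulting $\varphi$ equals $h$ on $\operatorname{supp}\mathcal P_1$ and $0$ on $\operatorname{supp}\mathcal P_0$.

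The two tasks share their loss. Given the orientations, the observations are independent, and the remaining coordinates of $v$ only add independent noise. The two laws of the whole data set are thus within total variation $n2^{-m}/4\le1/4$. The two population gradients differ by $Ahe_1$ everywhere. Hence, for one of the tasks, $\|\nabla F(\hat w)\|\ge Ah/2$ with probability at least $3/8$.

The second term is proved in Appendix C. ∎

## V. Optimal Sensing–Computation Tradeoff

### A. Clutter of Rank $p$

**Theorem 2 (Optimal Tradeoff).** *Consider rank-$p$ clutter with $\ln d\le p\le d$, and let $n=bT\le\min\{Q,2^p\}$. Put*
$$\Phi=A^2\Big[\frac{\delta_s^2}P+\delta_c^2\Big(\frac pd+Q^{-2/p}\Big)\Big].$$
*Then $\mathcal R(n,Q)\ge c\min\{L\Delta,\Phi\}$. Air-FEEL with Algorithm 1 uses at most $Q$ evaluations and achieves $\mathbb E\|\nabla F(\hat w)\|^2\le C(\Phi+\mathcal E_0)$ on every task. In particular, whenever $\mathcal E_0\le\Phi$,*
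$$c\min\{L\Delta,\Phi\}\le\mathcal R(n,Q)\le C\min\{L\Delta,\Phi\}.$$

*Proof:* For the lower bound, apply Theorem 1 twice. With $m=p$, use $s_p^2\ge\delta_c^2/p$. With $m=d$, use $s_d^2\ge\delta_s^2/(dP)$.

For the upper bound, let $\mathcal V$ be the ball of radius $\rho=3\delta_c$ in the first $p$ coordinates. Gaussian concentration gives $\Pr(z_c\notin\mathcal V)\le e^{-2p}\le d^{-2}$. Also $\omega(\mathcal V)^2\le9p\delta_c^2$ and $\mathbb E\|z_c\|^4\le3\delta_c^4$.

Since $p\ge2$, the set $\mathcal S$ lies in a $p$-dimensional ball of radius $9\delta_c$. By the usual volume bound, $q$ balls of radius $3q^{-1/p}$ cover the unit ball of $\mathbb R^p$. Moving the centers of a cover into the covered set at most doubles the radius. We may therefore take $|\mathcal U|\le q=\lfloor Q/n\rfloor$ and $r=54\delta_cq^{-1/p}$. From $q\ge Q2^{-p-1}$ we get $q^{-2/p}\le8Q^{-2/p}$.

Apply Lemma 2 conditionally on $w^{(t)}$ and $x'=x+z_s/\sqrt P$, which are independent of $(O,z_c)$. It gives
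$$\mathbb E\|\hat g-g(x')\|^2\le CA^2\delta_c^2\big(p/d+Q^{-2/p}\big).$$
Moreover, $\mathbb E\|g(x')-g(x)\|^2\le A^2\delta_s^2/P$. Lemma 3 now applies with $\beta^2=C\Phi$. The last assertion also uses $\mathcal R\le2L\Delta$. ∎

**Remark 2 (Resource Requirements).** In the setting of Theorem 2, an accuracy $\mathcal R\le\epsilon^2<cL\Delta$ requires
$$\epsilon^2\ge cA^2\delta_c^2\,\frac pd,\qquad P\ge\frac{cA^2\delta_s^2}{\epsilon^2},\qquad Q\ge\Big(\frac{cA^2\delta_c^2}{\epsilon^2}\Big)^{p/2}.$$
With $C$ in place of $c$, these three conditions are sufficient once the rounds, batch size and AirComp power make $\mathcal E_0\le\epsilon^2/C$.

**Remark 3 (Gain From Integration).** A design that filters the data and then computes one gradient per sample has $Q=n\le2^p$. Whatever filter it uses, its worst-case error is at least $c\min\{L\Delta,A^2\delta_c^2\}$. Gradient decoding with $Q\ge(d/p)^{p/2}$ reduces the clutter term by a factor of order $d/p$.

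This gain needs randomness in the orientation. For a fixed clutter subspace, the proof of Theorem 1 applies inside that subspace with $d=m=p$. It gives the lower bound $c\min\{L\Delta,A^2\delta_c^2\}$ for every $Q$.

### B. General Clutter Spectra

**Theorem 3.** *Let $m_0=\lceil\log_2(nd)\rceil\le d$. Suppose that the eigenvalues in (2) satisfy $\lambda_1\le2\lambda_{m_0}$ and that $Q\ge nd$. Put*
$$\Psi=\max_{1\le m\le d}\ ms_m^2\Big(\frac md+Q^{-2/m}\Big).$$
*Then*
$$c\min\{L\Delta,A^2\Psi\}\le\mathcal R(n,Q)\le C\big(A^2\Psi\ln^2d+\mathcal E_0\big),$$
*and Air-FEEL with Algorithm 1 achieves the upper bound.*

*Proof:* See Appendix D. ∎

### C. Random Phase Codes

Suppose that a device modulates its waveform with a random phase code. After demodulation, an interferer that does not carry the code is multiplied entrywise by random phases. This weaker randomization is enough for decoding.

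**Proposition 1.** *Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let $y=x+\Theta v$. Here $\Theta$ is a known diagonal matrix of independent uniform phases. Suppose that $v$ lies in a fixed, known complex subspace of dimension $p$, and that $\|v\|_\infty\le\tau$. Under Assumption 1, a decoder with unrestricted computation achieves*
$$\mathbb E\|\hat g-g(x)\|^2\le CA^2\tau^2p\ln d .$$

*Proof:* See Appendix E. ∎

For comparison, the squared error of $g(y)$ can be as large as $A^2\tau^2d$.

## VI. Conclusion

For randomly oriented rank-$p$ clutter, with $p\ge\ln d$ and at most $2^p$ samples, we determined the error floor of Air-FEEL up to absolute constants. Sensing power controls the noise term. Computation controls the clutter term, down to a fraction of order $p/d$, and no communication scheme removes the remainder.

The results are worst-case statements. The hard data distributions are widely spread, as the assumptions permit, and the lower bound in $Q$ concerns access to the loss through gradient evaluations. The constants are not optimized, and no experiments are reported. It remains open to remove the logarithmic gap in Theorem 3 and to find useful classes of losses for which decoding is cheap.

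## Appendix A: Proof of Lemma 1

*Step 1: Vector concentration.* Let $\theta$ be uniform on the unit sphere of a subspace of dimension at least $d-1$, and let $f=g(z+t\theta)$. Apply the spherical Poincaré inequality to each coordinate of $f$ and sum. Assumption 1 gives $\mathbb E\|f-\mathbb Ef\|^2\le A^2t^2/(d-2)$. The scalar $\|f-\mathbb Ef\|$ is $At$-Lipschitz in $\theta$. Lévy's concentration inequality [16] then yields
$$\Pr\big(\|f-\mathbb Ef\|\ge CAtu/\sqrt d\big)\le2e^{-u^2},\qquad u\ge0.\tag{6}$$

*Step 2: Increments, following [11].* Put $X_a=g(x+Oa)$. If $\|a\|=\|a'\|$, then $a_\pm=(a\pm a')/2$ are orthogonal. Given $Oa_+$, both $Oa_-$ and $-Oa_-$ are uniform on the sphere of radius $\|a_-\|$ in $(Oa_+)^\perp$. Thus $X_a$ and $X_{a'}$ have the same conditional mean. For $a\ne a'$, (6) gives
$$\Pr\big(\|X_a-X_{a'}\|\ge u\Gamma\|a-a'\|\big)\le2e^{-u^2},\qquad\Gamma=CA/\sqrt d.\tag{7}$$

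*Step 3: Chaining.* We use [17, Theorem 3.2] together with the majorizing measure theorem [18]. They state that if a continuous process with values in a normed space satisfies (7) on a compact set $\mathcal A\subset\mathbb R^d$, then for $u\ge1$,
$$\Pr\Big(\sup_{a,a'\in\mathcal A}\|X_a-X_{a'}\|>C\Gamma\big(\omega(\mathcal A)+u\operatorname{diam}\mathcal A\big)\Big)\le e^{-u^2/2}.$$
Apply this to $\mathcal A_j=\{a\in\mathcal K:\|a\|=j\rho_{\mathcal K}/d\}$ for $j=0,\dots,d$, and call the suprema $D_j$. A union bound and integration give
$$\mathbb E\max_jD_j^2\le C\Gamma^2\big(\omega(\mathcal K)^2+\rho_{\mathcal K}^2\ln d\big).$$
Two points of $\mathcal K$ with equal norms can be shrunk into a common $\mathcal A_j$, each moving by at most $\rho_{\mathcal K}/d$. Hence $D(\mathcal K)\le\max_jD_j+2A\rho_{\mathcal K}/d$, which proves the lemma.

## Appendix B: Proof of Lemma 4

Let $B$ be the centered ball of radius $R=10^{-5}s_m\sqrt d$, so that $\varepsilon=Rm/d$. Write $|\cdot|$ for volume. Let $\psi_O$ be the density of $\mathrm{Unif}(B)*\gamma_O$, and let $y^\perp$ be the component of $y$ orthogonal to the support of $\gamma_O$.

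*Step 1: One ball.* The section of $B$ through $y$ parallel to that support has squared radius $(R^2-\|y^\perp\|^2)_+$. By (4),
$$|B|\,\psi_O(y)\le\Big(\frac{e\,(R^2-\|y^\perp\|^2)_+}{ms_m^2}\Big)^{m/2}.$$
If $Y$ has density $\psi_O$, then $Y^\perp$ is the projection of a uniform point of $B$. Thus $Z=1-\|Y^\perp\|^2/R^2$ has law $\mathrm{Beta}(m/2+1,(d-m)/2)$, with $Z=1$ when $m=d$. Consequently,
$$(\mathbb EZ^{m/2})^2\le\mathbb EZ^m=\prod_{j=0}^{m-1}\frac{m+2+2j}{d+2+2j}\le\Big(\frac{3m}d\Big)^m .$$
Since $\int\psi_O^2=\mathbb E\psi_O(Y)$, we obtain
$$|B|\int\psi_O^2\le\Big(\frac{3eR^2}{ds_m^2}\Big)^{m/2}\le2^{-15m}.\tag{8}$$

*Step 2: Many balls.* Let $\nu$ be uniform on a cube $\mathcal C$ of volume $64^mM|B|$. Draw $a_1,\dots,a_M$ independently from $\nu$, and put $\mathcal P_1=M^{-1}\sum_j\mathrm{Unif}(a_j+B)$. Translation by $z$ changes $\nu$ in total variation by at most $\sqrt d\,\|z\|/|\mathcal C|^{1/d}$. The boundary terms below are therefore $o(1)$ as $M\to\infty$, uniformly in $O$.

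The density of $\mathcal P_1*\gamma_O$ is $f=M^{-1}\sum_j\psi_O(\cdot-a_j)$. Its mean $\bar f$ over the centers is the density of $\nu*\mathrm{Unif}(B)*\gamma_O$, which is within $o(1)$ of $\nu*\gamma_O$. Its variance at each point is at most $\int\psi_O^2/(M|\mathcal C|)$. Moreover,
$$\mathrm{TV}(f,\bar f)=\int(\bar f-f)_+\le\int_{\mathcal C}|f-\bar f|+\int_{\mathcal C^c}\bar f .$$
Averaging over the centers and $O$, and using (8),
$$\mathbb E\,\mathrm{TV}(\mathcal P_1*\gamma_O,\nu*\gamma_O)\le(64^m2^{-15m})^{1/2}+o(1)=2^{-9m/2}+o(1).$$
Since $2^{-9m/2}<2^{-m}/8$, we can fix $M$ and the centers so that the average over $O$ is at most $2^{-m}/8$.

*Step 3: Separation.* Let $W$ be the union of the open balls of radius $R+\varepsilon$ around the centers. Then
$$\nu(W)\le64^{-m}(1+m/d)^d\le(e/64)^m\le2^{-m}/8 .$$
Let $\mathcal P_0$ be $\nu$ conditioned on $W^c$. Its support is at distance at least $\varepsilon$ from that of $\mathcal P_1$, and $\mathrm{TV}(\mathcal P_0,\nu)=\nu(W)$. The triangle inequality finishes the proof.

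## Appendix C: Proof of the Second Term in Theorem 1

Set $\ell=\min\{\sqrt m\,s_mQ^{-1/m}/32,\ \sqrt{L\Delta}/A\}$. Draw $a_1,\dots,a_M$ independently and uniformly from a cube $\mathcal C$, and draw an independent uniform sign $\theta$. Let $\mathcal P$ be uniform on the $a_j$, and use the loss (5) with
$$\varphi(x)=\frac{\theta\ell}2\sum_{j=1}^M\big(1-\|x-a_j\|^2/\ell^2\big)_+^2 .$$
Let $M\to\infty$ with $M^2/|\mathcal C|\to0$. With probability $1-o(1)$, the centers are more than $2\ell$ apart. In that case $\|\nabla\varphi\|\le1$ and $\varphi=\theta\ell/2$ on the support of $\mathcal P$, so the task is valid.

Reveal the last $d-m$ coordinates of each distortion to the learner, which can only help it. We may then assume that each distortion $O_iv^{(i)}$ has conditional law $\gamma_{O_i}$.

With probability $1-o(1)$, the $n$ samples use distinct centers, which by symmetry we label $a_1,\dots,a_n$. Given $O_i$ and $v^{(i)}$, the observation $y_i$ is uniform on a translate of $\mathcal C$. Up to $o(1)$ in total variation, we may therefore generate the experiment in the reverse order. Draw each $y_i$ uniformly from $\mathcal C$, independently of all orientations and distortions, and set $a_i=y_i-O_iv^{(i)}$.

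In this experiment, run the learner while answering its evaluations as if $\varphi\equiv0$. Its query points and output are then independent of $\theta$, of the $v^{(i)}$, and of $a_{n+1},\dots,a_M$.

By (4), a given query is within $\ell$ of a given sampled center with probability at most $(\sqrt e/32)^m/Q\le16^{-m}/Q$. The probability that some query is within $\ell$ of an unsampled center is $o(1)$. Hence all queries miss all bumps with probability at least
$$1-n16^{-m}-o(1)\ge7/8-o(1).$$
On this event, the run coincides with the true run. The event and the output are jointly independent of $\theta$. For any output, one of the two signs gives $\|L\hat w-A\theta\ell e_1/2\|\ge A\ell/2$.

Thus, with probability at least $7/16-o(1)$, the task is valid and $\|\nabla F(\hat w)\|\ge A\ell/2$. Some fixed valid task therefore has $\mathbb E\|\nabla F(\hat w)\|^2\ge cA^2\ell^2$, as required.

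## Appendix D: Proof of Theorem 3

For $m<m_0$ we have $s_m^2\le\lambda_1\le2s_{m_0}^2$. Each such term of $\Psi$ is thus at most twice the term at $m_0$. Theorem 1 applies to all $m\ge m_0$, which proves the lower bound.

For the upper bound, assume $\lambda_1>0$, since otherwise the data are clean. Put $\kappa=16\ln d$, and let $\mathcal V$ be the ellipsoid with semi-axes $\sqrt{\kappa i\lambda_i}$, $1\le i\le d$. For a standard Gaussian $\xi$, the function $(\sum_i\xi_i^2/i)^{1/2}$ is 1-Lipschitz and has mean at most $\sqrt{2\ln d}$. Hence $\Pr(v\notin\mathcal V)\le d^{-2}$.

From $i^2\lambda_i\le i^2s_i^2\le d\Psi$ we obtain
$$\omega(\mathcal V)^2\le\kappa\sum_ii\lambda_i\le Cd\Psi\ln^2d,\qquad\rho^2\le\kappa d\Psi,\qquad(\mathbb E\|v\|^4)^{1/2}\le\sqrt3\sum_i\lambda_i\le3d\Psi .$$

It remains to bound $r$. Let $q=\lfloor Q/(nd)\rfloor$ and $\chi=\max_mms_m^2q^{-2/m}$. As above, the indices below $m_0$ cost at most a factor of two. For $m\ge m_0$, the bound $q\ge Q2^{-m_0-1}$ gives $q^{-2/m}\le8Q^{-2/m}$. Thus $\chi\le16\Psi$.

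Let $j$ be the largest index with $j\lambda_j>4\chi$, or $j=0$ if there is none. Put $t=2\sqrt{\kappa\chi}$. For any point of $\mathcal V$, the coordinates after the $j$th have total norm at most $t$.

If $j\ge1$, the first $j$ coordinates lie in the ellipsoid $\mathcal W\subset\mathbb R^j$ with semi-axes $\sqrt{\kappa j\lambda_i}\ge t$. Let $B_j$ be the unit ball of $\mathbb R^j$. A maximal $2t$-separated subset of $\mathcal W$ has at most
$$\frac{|2\mathcal W|}{|tB_j|}=\Big(\frac{js_j^2}\chi\Big)^{j/2}\le q$$
points. In either case, $q$ balls of radius $3t$ cover $\mathcal V$.

The disk $2\rho\mathbb D$ is covered by $d$ balls of radius $6\rho/\sqrt d$. We may therefore take $|\mathcal U|\le qd\le Q/n$ and $r=6t+12\rho/\sqrt d$, so that $r^2\le C\Psi\ln d$. Lemmas 2 and 3 give the upper bound.

## Appendix E: Proof of Proposition 1

Let $\mathcal V$ be the set of vectors in the given subspace with $\ell_\infty$ norm at most $\tau$. Put $\zeta=e^{\mathrm i\pi/3}$ and $G(a)=g(y-\Theta a)$. Output $\hat g=G(\hat a)$, where $\hat a\in\mathcal V$ minimizes
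$$J(a)=\max_{u\in2\mathcal V}\|G(a+u)-G(a+\zeta u)\| .$$
For $u=\hat a-v$, we have $v+\zeta u=\hat a+\zeta^2u$ and $v=\hat a+\zeta^3u$. Hence
$$\|\hat g-g(x)\|\le J(v)+J(\hat a)\le2J(v)=2\max_{u\in2\mathcal V}\|g(x-\Theta u)-g(x-\zeta\Theta u)\| .$$

For fixed $u$, the two random vectors on the right have the same law. As functions of the phase angles, their Jacobians have Frobenius norm at most $2A\tau$.

Each uniform angle is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian variable. Step 1 of Appendix A therefore applies with the Gaussian Poincaré and concentration inequalities. It shows that the norm of the difference exceeds $CA\tau t$ with probability at most $2e^{-t^2}$.

The set $2\mathcal V$ has an $\ell_\infty$ net of mesh $\tau/\sqrt d$ with at most $(1+4\sqrt d)^{2p}$ points. Passing to this net changes the maximum by at most $2A\tau$. A union bound and integration give $\mathbb EJ(v)^2\le CA^2\tau^2p\ln d$, which proves the proposition.
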